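# Segmenting Time Series at All Scales via Blockwise Self-Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiple change-point estimation for a general parameter of a piecewise stationary time series of length $n$. The theory of the self-normalized procedure SNCP of Zhao, Jiang and Shao (2022) requires a fixed number of changes, spacings proportional to $n$, and conditions such as near-linearity on mixtures of segments. It locates a change of size $\delta$ to within $O_p(\sqrt n/\delta)$. We show that this order is exact for SNCP. We then construct a self-normalized procedure that needs none of the three restrictions and has error $O_p(\max\{1,\delta^{-2}\})$. It accepts any vector-valued estimator that is asymptotically normal, uniformly over strongly mixing segments. No rate of normal approximation, moment of the estimator or Bahadur representation is required, and the unknown long-run variances may differ arbitrarily between segments. For short isolated segments, the signal needed to count the changes matches the Gaussian minimax boundary up to a factor arbitrarily close to one.

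*Keywords*: Bisection; Change-point detection; Long-run variance; Multiscale inference; Strong mixing; Studentization

## 1 Introduction

Structural breaks in time series often concern a quantile, a variance or a correlation. The long-run variance of an estimator of such a parameter is hard to estimate, and it usually changes at the breaks. Self-normalization (SN) avoids this difficulty by dividing by a random quantity that carries the same unknown scale (Shao, 2010; Shao and Zhang, 2010).

Zhao, Jiang and Shao (2022), hereafter ZJS, turned this idea into a segmentation method for general functionals, named SNCP. Their Theorem 3.1 shows that SNCP finds the correct number of changes, with localization error $O_p(\sqrt n/\delta)$. The theorem assumes a fixed number of changes at distances proportional to $n$. It also regulates the estimator on subsamples that straddle a change, and requires the functional to be almost linear along mixtures of segments, or to satisfy a related two-sided bound. ZJS improve the rate for the mean by a CUSUM refinement, and point out in their Section S.8 that the argument is hard to extend to nonlinear functionals.

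Later work on SN includes the tests of Cheng and Chan (2024) and Heinrichs and Mies (2026), and the consistency of wild binary segmentation for object-valued series (Zhang, Zhu and Shao, 2026). Outside SN, optimal multiscale results are available for the mean (Cho and Kirch, 2022; Verzelen et al., 2023). Luo et al. (2026) obtain optimal localization for moments, also in growing dimension, under sub-Gaussian tails and exponential mixing. Their threshold involves the tail scale. The closest result for general parameters is that of Kirch and Reckruehm (2024), who study moving sums with one bandwidth under a strong invariance principle. Their Wald procedure needs a uniform Bahadur representation and a condition on contaminated windows. Their sharper rates concern a score procedure, which sees only the changes visible at a chosen inspection parameter.

We propose a multiscale SN procedure, abbreviated MSN, whose analysis uses the estimator only on subsamples without a change. It improves the theorem of ZJS in four ways.

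1. All assumptions on mixtures of segments are removed, for scalar and vector parameters alike.
2. The number of changes may diverge. Under geometric mixing, segments need only be longer in order than $\log^2 n$.
3. The localization error has the optimal order for a general estimator. SNCP itself cannot attain this order (Proposition 2.1).
4. The signal condition has an explicit leading constant, which is sharp for short isolated segments (Theorem 3.2).

To our knowledge, no earlier procedure has these guarantees for a general asymptotically normal estimator.

Several ingredients come from earlier work.

- Choosing the fewest changes compatible with multiscale constraints follows Frick, Munk and Sieling (2014), with scale calibration as in Dümbgen and Spokoiny (2001). Pein, Sieling and Munk (2017) studentize such constraints locally for independent Gaussian data. Pilliat, Carpentier and Verzelen (2023) reduce segmentation to local tests in a general setting.
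- Studentizing by the spread of block estimates follows Ibragimov and Müller (2010). Minsker (2019) merges nearly normal estimates robustly to obtain sub-Gaussian deviations.
- Noisy bisection goes back at least to Burnashev and Zigangirov (1974). Related searches for change-points appear in Kovács et al. (2024) and Lazzaro and Pike-Burke (2025). Estimating a projection from the central halves of fitted segments is also done by Luo et al. (2026).

Section 2 treats one change-point. Section 3 defines MSN and states the main results, and Section 4 concludes. The remaining proofs are in the supplementary material.

Throughout, $(a,b]$ is an interval of integers and $|B|$ is the cardinality of $B$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\zeta$ for an $N(0,I_d)$ vector, $\|\cdot\|$ for the Euclidean norm and $d_{BL}$ for the bounded Lipschitz distance between laws. Positive constants $c,C$ may change between lines and never depend on $n$ or on the segment.

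## 2 Single Change-point Estimation

### 2.1 The localization error of SNCP

We first show that a better rate requires a different estimator. Recall SNCP for the mean, with window parameter $\epsilon$. Given $k$, put $P_i=\sum_{t=k-i+1}^{k}Y_t$ and $P_i'=\sum_{t=k+1}^{k+i}Y_t$. The statistic of ZJS equals

$$
T(k)=\max_{A,A'}\ \frac{(AA')^2}{A+A'}\cdot
\frac{(P_A/A-P'_{A'}/A')^2}{\sum_{i\le A}(P_i-iP_A/A)^2+\sum_{i\le A'}(P'_i-iP'_{A'}/A')^2},
$$

where $A\le k$ and $A'\le n-k$ are positive multiples of $\lfloor n\epsilon\rfloor$. If $\max_kT(k)$ exceeds a threshold, SNCP reports the maximizer and recurses on both sides.

**Proposition 2.1.** *Let $Y_t=\delta\mathbf 1(t>k_1)+X_t$, with $X_t$ i.i.d. $N(0,1)$, $k_1=\lfloor n\lambda\rfloor$, $0<\delta\le1$ and $n\delta^2\to\infty$. Suppose $\lambda/\epsilon$ and $(1-\lambda)/\epsilon$ are non-integers larger than one. For every choice of threshold and every $\iota_n=o(\sqrt n/\delta)$,*

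$$
\limsup_{n\to\infty}P(\text{SNCP reports exactly one point, within }\iota_n\text{ of }k_1)\le 1/4 .
$$

The cause is that a displacement of order $\sqrt n/\delta$ changes the self-normalizer by an amount comparable to its noise, and may decrease it.

### 2.2 A bisection procedure

Suppose a change-point $k$ is known to lie in $[k^-,k^+]$. Suppose also that some rule labels each dyadic interval $M=(a2^i,(a+1)2^i]$, $i\ge0$, as *left* or *right*.

> **Algorithm 1 (bisection).** While $k^+-k^-\ge4$, repeat the following two steps. Then output $k^-$.
>
> 1. Take the dyadic interval $M=(a,a']$ with $(k^+-k^-)/8<|M|\le(k^+-k^-)/4$ and $a<(k^-+k^+)/2\le a'$.
> 2. If $M$ is labelled left, set $k^-=a$. Otherwise set $k^+=a'$.

Each step shortens the bracket by at least a quarter. Call a dyadic interval $M$ inside the initial bracket *relevant* if $M\subset(k-8|M|,k]$ or $M\subset(k,k+8|M|]$. Its correct label is left in the first case and right in the second. There are at most 16 relevant intervals of each length.

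**Lemma 2.1.** *Let $X\ge1$. If every relevant interval of length at least $X$ is labelled correctly, the output is at distance less than $8X$ from $k$.*

*Proof.* If $k$ never leaves the bracket, the error is less than 4. Otherwise consider the step at which it leaves. Either $M$ is labelled left and $k<a$, or $M$ is labelled right and $k>a'$. The bracket before this step has length less than $8|M|$ and contains $k$, $M$ and the output. Hence $M$ is relevant and mislabelled, so $|M|<X$. ∎

An interval that straddles $k$ never removes $k$ from the bracket, whatever its label. This is why no assumption on mixtures will be needed for localization.

## 3 Multiple Change-point Estimation

Let $0=k_0<k_1<\dots<k_{m+1}=n$, $S_j=(k_{j-1},k_j]$ and $n_j=|S_j|$. We observe $Y_t=Y_t^{(j)}$ for $t\in S_j$, where $\{Y_t^{(j)}\}_{t\in\mathbb Z}$ is strictly stationary with parameter $\theta_j\in\mathbb R^d$. Everything except $d$ may depend on $n$, and the dependence between different segments is arbitrary.

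Let $\widehat\theta_B$ be an estimator computed from $\{Y_t\}_{t\in B}$. An interval $B$ is *pure* if $B\subset S_j$ for some $j$. In that case put

$$
Z_B=|B|^{1/2}\Sigma_j^{-1/2}(\widehat\theta_B-\theta_j),
$$

where $\Sigma_j$ is an unknown positive definite matrix, the long-run covariance of the estimator.

Fix a nonempty compact set $\mathcal U=-\mathcal U$ of unit vectors, such as the sphere or the signed coordinate vectors. Define

$$
\delta_j=\theta_{j+1}-\theta_j,\qquad \sigma_j(u)=(u^\top\Sigma_ju)^{1/2},\qquad
\kappa_j=\max_{u\in\mathcal U}\frac{u^\top\delta_j}{\sigma_j(u)+\sigma_{j+1}(u)},\qquad \tau_j=\max(1,\kappa_j^{-2}).
$$

Thus $\kappa_j$ is the standardized size of the $j$th change.

### 3.1 The multiscale segmentation algorithm

The inputs are a smallest window length $h$, a threshold $K>0$ and a fixed resolution $\gamma\in(0,1/4]$. Set

$$
z_0=\Phi^{-1}(3/4),\qquad s_\pm=z_0^{-1}\Phi^{-1}\Big(\frac34\pm\frac{\gamma+\gamma^2}{2}\Big),\qquad c_\gamma=e^{9\gamma}s_+/s_- .
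$$

Then $1/3<s_-<1<s_+<2$, and $c_\gamma\to1$ as $\gamma\to0$.

**Windows and blocks.** A *level* is an integer $i\ge0$ with $\ell_i=\lfloor ne^{-\gamma i}\rfloor\ge h$. The *windows* of level $i$ are the intervals $(a,a+\ell_i]\subset(0,n]$ with $a$ a multiple of $\lceil\gamma\ell_i\rceil$. For an interval $J$, let $W(J)$ be the leftmost window of smallest level contained in $J$. Put

$$
q_i=2d+\lceil 2i/\gamma\rceil,\qquad b_i=\lfloor(1-\gamma)\ell_i/q_i\rfloor .
$$

Cut a window of level $i$ into $q_i$ consecutive cells of length $\lfloor\ell_i/q_i\rfloor$, discarding any remainder. The first $b_i$ points of the cells form its *blocks* $B_1,\dots,B_{q_i}$.

**The self-normalizer.** Given real numbers $x_1,\dots,x_q$, let $Q^-$ be the $\lceil q/4\rceil$th smallest and $Q^+$ the $\lceil q/4\rceil$th largest. Define

$$
s=\frac{Q^+-Q^-}{2z_0},\qquad
\mu=\frac1q\sum_{r=1}^q\min\Big\{\max\Big(x_r,\ Q^--\frac{3s}{\gamma}\Big),\ Q^++\frac{3s}{\gamma}\Big\}. \tag{1}
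$$

For a window $W$ of level $i$, write $s_W(u)$ and $\mu_W(u)$ for these statistics when $x_r=u^\top\widehat\theta_{B_r}$. For $1\le\nu\le e^{\gamma i}$, define the closed interval

$$
C_W(u;\nu)=\Big[\mu_W(u)\pm \frac{s_W(u)}{\sqrt{q_i}}\{a_i(\nu)+K\}\Big],\qquad
a_i(\nu)=\frac{\sqrt{2\log\nu}+2\gamma^2\sqrt{q_i}}{s_-}.
$$

On windows of length proportional to $n$, the number of blocks is bounded and $s_W$ is an inconsistent scale estimator, as usual in SN. On shorter windows the number of blocks grows like $\log(n/|W|)$.

**Acceptable intervals.** The argument $\nu$ accounts for the number of windows tested together. Few windows lie next to a true change, so those may be given narrower intervals.

Call $W\subset J$ an *edge window* of $J$ if at most $|W|$ points of $J$ lie to its left, or at most $|W|$ lie to its right. For a candidate number of changes $m'$, put

$$
\nu(W,J,m')=\begin{cases}\min(e^{\gamma i},\,m'+1),& W\text{ an edge window of }J,\\ e^{\gamma i},&\text{otherwise.}\end{cases}
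$$

The interval $J$ is *$m'$-acceptable* if, for each $u\in\mathcal U$, the intervals $C_W(u;\nu(W,J,m'))$ over all windows $W\subset J$ have a common point. An interval containing no window is acceptable.

> **Algorithm 2 (MSN).**
>
> 1. Let $\widehat m$ be the least $m'$ such that $(0,n]$ splits into $m'+1$ intervals that are $m'$-acceptable. Let $\widehat k_1<\dots<\widehat k_{\widehat m}$ be the cuts of any such split.
> 2. Delete a quarter of the points (rounded up) from each end of the $j$th piece, leaving $J_j$. With $W=W(J_j)$ of level $i$, set $I_j(u)=C_W(u;e^{\gamma i})$ and $\widehat\sigma_j(u)=\sqrt{b_i}\,s_W(u)$.
> 3. Compute
> $$\widehat\kappa_j=\max_{u\in\mathcal U}\frac{\min I_{j+1}(u)-\max I_j(u)}{\widehat\sigma_j(u)+\widehat\sigma_{j+1}(u)} .$$
> Let $\widehat u_j$ be a maximizer, and let $\widehat t_j$ be the midpoint of the gap between $I_j(\widehat u_j)$ and $I_{j+1}(\widehat u_j)$.
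> 4. Run Algorithm 1 from $[\max J_j,\ \min J_{j+1}-1]$ with one of the two rules below. Call the output $\widetilde k_j$.

The *direct rule* labels $M$ left if and only if $\widehat u_j^\top\widehat\theta_M\le\widehat t_j$.

The *median rule* takes $b$ to be the least power of two not below $\max(\widehat\kappa_j^{-2},|M|^{1/2})$, truncated at $|M|$. It splits $M$ into blocks $B$ of length $b$ and keeps the odd-numbered ones. It labels $M$ left if and only if the median of their values $\widehat u_j^\top\widehat\theta_B$ is at most $\widehat t_j$.

If Step 2 or 3 is undefined, or if $\widehat\kappa_j\le0$, we set $\widetilde k_j=\widehat k_j$. For finite $\mathcal U$, Step 1 can be solved in polynomial time by dynamic programming.

### 3.2 Assumptions and theoretical results

Either of the following two assumptions suffices.

**Assumption 3.1.**

(i) As $b\to\infty$, $\sup d_{BL}(Z_B,\zeta)\to0$, where the supremum is over all $n$ and all pure $B$ with $|B|\ge b$.

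(ii) The strong mixing coefficients of every $\{Y^{(j)}_t\}$ are bounded by one nonincreasing function $\alpha(\cdot)$ with $\sum_i\alpha(2^i)<\infty$. Moreover $h\le n$, $g_n:=h/\log(en/h)\to\infty$, and $(n/h)\alpha(cg_n)\to0$ for every $c>0$.

The conditions on $h$ hold if $h/\log n\to\infty$ for independent data, and if $h/\log^2n\to\infty$ under geometric mixing. When $\alpha(t)\le Ct^{-a}$, they hold if $h\ge n^{1/(1+a)}\log n$. Part (i) is verified for standard estimators in Section S.2.

**Assumption 3.2.** The number $m$ is fixed and $\liminf h/n>0$. For each $j$ there are random vectors $\xi_t^{(j)}$ such that $n^{-1/2}\sum_{t\le nr}\xi_t^{(j)}$, $r\in[0,1]$, converges weakly to a standard $d$-dimensional Brownian motion, and

$$
\max_{B\subset S_j,\ |B|\ge2}\Big\||B|^{1/2}Z_B-\sum_{t\in B}\xi_t^{(j)}\Big\|=o_p(\sqrt n).
$$

This is the part of Assumptions 3.1 and 3.2 of ZJS that concerns pure subsamples.

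To state the signal condition, put

$$
L_j=\log(n/n_j),\qquad H_j=\min\{L_j,\log(m+1)\},\qquad
\beta_j=\max\big\{\sqrt{2L_j}+\sqrt{2H_j},\ 4\sqrt{H_j}\big\}.
$$

Localization errors are taken to be infinite when $\widehat m\ne m$.

**Theorem 3.1.** *Suppose that Assumption 3.1 or Assumption 3.2 holds.*

*(i) There is a function $\pi$, depending only on $(d,\gamma)$, such that $\pi(K)\to0$ as $K\to\infty$ and, for each fixed $K>0$,*

$$
\limsup_{n\to\infty}P(\widehat m>m)\le\pi(K).
$$

*In the remaining parts let $K=K_n\to\infty$ and $\min_jn_j\ge16h$. Let $K_n^*$ be any sequence with $K_n^*/K_n\to\infty$, and put $\rho_j=(c_\gamma\beta_j+K_n^*)/\sqrt{n_j}$.*

*(ii) Suppose that for each $j\le m$ some $u\in\mathcal U$ satisfies*

$$
u^\top\delta_j>\sigma_j(u)\rho_j+\sigma_{j+1}(u)\rho_{j+1}. \tag{2}
$$

*Then $P\big(\widehat m=m\text{ and }-n_j/2<\widehat k_j-k_j<n_{j+1}/2\text{ for all }j\le m\big)\to1$.*

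*(iii) Suppose that $m\ge1$ and $\kappa_j\ge12\max(\rho_j,\rho_{j+1})$ for all $j\le m$, which implies (2).*

*(a) Under Assumption 3.1, the median rule gives*

$$
\lim_{x\to\infty}\limsup_{n\to\infty}\max_{j\le m}P(|\widetilde k_j-k_j|>x\tau_j)=0 .
$$

*If $\alpha(t)\le Ce^{-ct}$, then also*

$$
\max_{j\le m}\frac{|\widetilde k_j-k_j|}{\tau_j\log(m+1)+\log^2(m+1)}=O_p(1).
$$

*(b) Under Assumption 3.2, the direct rule gives $|\widetilde k_j-k_j|=o_p(\sqrt{n\tau_j})$. It gives $|\widetilde k_j-k_j|=O_p(\tau_j)$ if, for a fixed nonincreasing $\psi$ with $\int_1^\infty\psi(x)x^{-1}dx<\infty$,*

$$
P(\|Z_B\|\ge x)\le\psi(x)\quad\text{for all pure }B\text{ and }0<x\le|B|^{1/2}. \tag{3}
$$

Part (i) makes $\widehat m$ an asymptotic lower confidence bound for $m$. Unlike the exact null limit of ZJS, the bound is conservative, but it holds under every configuration of changes. The function $\pi$ is given in (S.4). The order $\kappa_j^{-2}$ in part (iii) is known to be optimal already for a Gaussian mean (Verzelen et al., 2023).

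**Remark 1** (The setting of ZJS). Let $m$ and the $\Sigma_j$ be fixed, let $n_j\ge\epsilon n$, and let all changes be of a bounded order $\delta$ with $n\delta^2\to\infty$. Take $h=\lfloor\epsilon n/16\rfloor$, any $K_n\to\infty$ with $K_n=o(\sqrt n\delta)$, and $K_n^*=(K_n\sqrt n\delta)^{1/2}$. Then $\rho_j=o(\delta)$, so part (iii) applies.

Consequently Assumptions 3.1(ii) and 3.3 of ZJS can be deleted, as can their Assumption 3.2 on mixed subsamples. Under the remaining assumptions MSN is consistent with error $o_p(\sqrt n/\delta)$, which SNCP cannot achieve. The error is $O_p(\delta^{-2})$ under the logarithmic tail condition (3), or under Assumption 3.1 above.

### 3.3 Sharpness of the signal condition

Consider $Y_t=f_t+X_t$ with i.i.d. $N(0,1)$ errors. Let $\Delta$ and $p$ be positive integers with $p\Delta/n\to0$, and set

$$
\mu_0=\sqrt{2\log(n/\Delta)}+\sqrt{2\log p}.
$$

Let $\mathcal P(\omega)$ consist of the signals equal to $\omega\mu_0/\sqrt\Delta$ on at most $p$ intervals of length $\Delta$ and zero elsewhere. The zero stretches before, between and after these intervals must have length at least $n/(4p)$.

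**Theorem 3.2.** *(i) If $0<\omega<1$, every estimator $\check m$ satisfies*

$$
\liminf_{n\to\infty}\sup_{f\in\mathcal P(\omega)}P_f(\check m\ne m)\ge(1-e^{-1/2})/2 .
$$

*(ii) Let $\omega>1$, $p\le(n/\Delta)^{1/4}$ and $\Delta/\log n\to\infty$. Run MSN with sample means, $c_\gamma<\omega$, $h=\lfloor\Delta/16\rfloor$ and $K_n=\{\log(n/\Delta)\}^{1/4}$. Then $\sup_{f\in\mathcal P(\omega)}P_f(\widehat m\ne m)\to0$.*

Part (i) adapts to counting the familiar boundaries for scanning and support recovery (Chan and Walther, 2013; Butucea et al., 2018). It shows that no procedure can satisfy Theorem 3.1(ii) with $c_\gamma$ replaced by a constant below one, even for independent Gaussian data with known variance.

## 4 Conclusion

Asymptotic normality and mixing within segments suffice for multiscale segmentation of a general parameter with the optimal localization rate. The long-run variances need not be known or comparable, and the estimator may behave arbitrarily on subsamples that contain a change.

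Some questions remain open. Sharpness is established only in the regime of Theorem 3.2. With more numerous changes, $\beta_j$ can exceed $\sqrt{2L_j}+\sqrt{2H_j}$ by a factor of up to $\sqrt2$. The choice of $h$ requires an upper bound on the strength of dependence. Finally, the results are asymptotic, a small $\gamma$ calls for many blocks, and we have not studied finite-sample performance.

# Supplementary Material

Section S.1 proves Proposition 2.1 and Section S.2 verifies Assumption 3.1(i). Sections S.3 and S.4 prove Theorems 3.1 and 3.2.

## S.1 Failure of SNCP to attain a faster rate

Put $k(x)=k_1+\lfloor x\sqrt n/\delta\rfloor$ for $|x|\le1$, so that $k(x)=k_1+o(n)$. For large $n$ the admissible pairs $(A,A')$ do not depend on $x$. The pairs $(A/n,A'/n)$ converge to the pairs $(a,a')$ of positive multiples of $\epsilon$ with $a<\lambda$ and $a'<1-\lambda$.

Let $\mathcal B$ and $\mathcal B'$ be the independent Brownian limits of the partial sums of $X_t$, taken backward and forward from $k_1$. Moving the origin to $k(x)$ changes these sums by $o_p(\sqrt n)$, uniformly. Write $U_a(t)=\mathcal B(t)-t\mathcal B(a)/a$, and define $U'_{a'}$ likewise from $\mathcal B'$.

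Let $w=|k(x)-k_1|$, so that $\delta w/\sqrt n\to|x|$ uniformly.

- For $x\ge0$, the signal contributes $\delta\{\min(i,w)-iw/A\}$ to $P_i-iP_A/A$, and nothing to the primed terms.
- For $x<0$, it contributes $-\delta\{\min(i,w)-iw/A'\}$ to $P'_i-iP'_{A'}/A'$, and nothing to the unprimed terms.

The $o(n)$ indices $i\le w$ contribute $o_p(n^2)$ to the denominator of $T$. Also $P'_{A'}/A'-P_A/A=\delta+O_p(n^{-1/2})$, uniformly in $x$. Hence, in the uniform norm on $[-1,1]$,

$$
\frac{T(k(x))}{n\delta^2}\Rightarrow\Gamma(x)=\max_{a,a'}\frac{(aa')^2}{(a+a')V_{a,a'}(x)},
$$

where, with $x_\pm=\max(\pm x,0)$,

$$
V_{a,a'}(x)=\int_0^a\{U_a(t)+x_+(1-t/a)\}^2dt+\int_0^{a'}\{U'_{a'}(t)-x_-(1-t/a')\}^2dt .
$$

Almost surely each $V_{a,a'}$ is continuous and positive.

Take the pair attaining the maximum at $x=0$, breaking ties in a fixed order. For this pair put

$$
I=\int_0^aU_a(t)(1-t/a)\,dt,\qquad I'=\int_0^{a'}U'_{a'}(t)(1-t/a')\,dt .
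$$

Both are nonzero almost surely. Changing the sign of $\mathcal B$ or of $\mathcal B'$ preserves every $V_{a,a'}(0)$, hence the selected pair, and changes the sign of exactly one of $I,I'$. Thus the event $\{I<0\text{ or }I'>0\}$ has probability $3/4$. On it, $V_{a,a'}$ decreases as $x$ leaves zero in some direction, so $\max\Gamma>\Gamma(0)$.

Fix $c\in(0,1)$. For large $n$, the event in the proposition implies that $T(k(x))$ attains its maximum in $[-c,c]$. By the portmanteau theorem, its upper limiting probability is at most $P(\max_{|x|\le c}\Gamma=\max_{|x|\le1}\Gamma)$. As $c\downarrow0$, this decreases to $P(\Gamma(0)=\max\Gamma)\le1/4$. ∎

## S.2 Verification of assumptions

If the segment laws come from a fixed finite collection, Assumption 3.1(i) is ordinary asymptotic normality with a nonsingular limit. For a univariate mean, variance or quantile, each segment may in addition be shifted and positively rescaled in any way, since this leaves $Z_B$ unchanged. This covers shrinking changes and unbounded variance ratios.

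We use the central limit theorem of Ibragimov (1962). It applies to a strictly stationary sequence with positive long-run variance in two cases: the sequence is bounded and $\sum_t\alpha(t)<\infty$, or it has $2+\eta$ moments and $\sum_t\alpha(t)^{\eta/(2+\eta)}<\infty$. The second case and the delta method cover smooth functions of means, including variances, correlations and autocorrelations.

For the quantile $\theta$ of order $p_0$, suppose that $\sum_t\alpha(t)<\infty$, that the marginal distribution function $F$ has $F'(\theta)>0$, and that $\mathbf 1(Y_t\le\theta)$ has positive long-run variance. Let $\widehat F$ be the empirical distribution function of $b$ consecutive observations. For fixed $x$,

$$
b\operatorname{Var}\{\widehat F(\theta+x/\sqrt b)-\widehat F(\theta)\}\le Cb^{-1/2}+C\sum_{t\ge1}\min\{\alpha(t),b^{-1/2}\}\to0 .
$$

The event $\sqrt b(\widehat\theta-\theta)\le x$ equals $\widehat F(\theta+x/\sqrt b)\ge p_0$. It can therefore be written as

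$$
\sqrt b\{\widehat F(\theta)-p_0\}+xF'(\theta)+o_p(1)\ge0 .
$$

The bounded case of Ibragimov's theorem gives asymptotic normality. No tail condition is involved.

## S.3 Consistency and localization of MSN

### S.3.1 Preliminary results

Let $\mathcal F$ consist of the following functions on $\mathbb R^d$, with $v$ ranging over all unit vectors:

$$
w\mapsto2\cdot\mathbf 1(v^\top w\le t),\quad t\in[-\infty,\infty];\qquad
w\mapsto\min\{\max(v^\top w,t),t'\},\quad -7/\gamma\le t\le t'\le7/\gamma .
$$

For vectors $Z_1,\dots,Z_q$ define

$$
D=\sup_{f\in\mathcal F}\Big|q^{-1}\sum_{r=1}^qf(Z_r)-Ef(\zeta)\Big|,
$$

and let $\bar\mu(v),\bar s(v)$ be the statistics (1) of $v^\top Z_1,\dots,v^\top Z_q$.

For a pure window $W\subset S_j$ of level $i$, a subscript $W$ indicates that $Z_r=Z_{B_r}$. We also put $\nu_W=\nu(W,S_j,m)$. With $v=\Sigma_j^{1/2}u/\sigma_j(u)$, equivariance gives

$$
\mu_W(u)=u^\top\theta_j+b_i^{-1/2}\sigma_j(u)\bar\mu_W(v),\qquad s_W(u)=b_i^{-1/2}\sigma_j(u)\bar s_W(v). \tag{S.1}
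$$

The following lemmas are proved in Section S.3.3. The first derives a Gaussian tail exponent from weak convergence alone.

**Lemma S.1.** *For $\eta\in(0,1)$ there are $C,\varepsilon_0>0$, depending only on $(\eta,\gamma,d)$, with the following property. Suppose that, for every $r$, $d_{BL}(Z_r,\zeta)\le\varepsilon_0$ and the strong mixing coefficient between $(Z_1,\dots,Z_{r-1})$ and $Z_r$ is at most $\bar\alpha$. Then, for all $q\ge1$ and $x\in[0,1]$,*

$$
P(D>x+\eta)\le C(e^{-qx^2/2}+\bar\alpha).
$$

**Lemma S.2.** *If $q=q_i$, $1\le\nu\le e^{\gamma i}$ and $D\le\sqrt{2(\log\nu)/q}+\gamma^2$, then for all unit $v$,*

$$
\sqrt q\,|\bar\mu(v)|\le s_-a_i(\nu),\qquad s_-\le\bar s(v)\le s_+ . \tag{S.2}
$$

**Lemma S.3.** *The following hold for large $n$.*

*(a) At each level, $\nu_W$ takes at most two values, and at most $3\nu/\gamma$ pure windows have $\nu_W=\nu$.*

*(b) If $J\subset(0,n]$ has length $\ell\ge2h$, then $W(J)$ exists and $|W(J)|\ge\ell/2$. Its level $i$ satisfies $\gamma i\le\log(n/\ell)+2\gamma$ and $q_ib_i\ge e^{-4\gamma}\ell$.*

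**Lemma S.4.** *(a) Along any sequence of pure windows of a fixed level $i$, the vectors $Z_{B_1},\dots,Z_{B_{q_i}}$ converge jointly to independent copies of $\zeta$. For such copies, $\min_v\bar s(v)>0$ almost surely.*

*(b) For each $\varepsilon>0$ there are $i_0$, $R\ge3$ and events $\Omega_n$, with $P(\Omega_n)\ge1-\varepsilon$ for large $n$, on which the following holds. Every pure window of level $i>i_0$ satisfies (S.2) with $\nu=\nu_W$, and every pure window of level $i\le i_0$ satisfies*

$$
\sqrt{q_i}\,|\bar\mu_W(v)|\le R,\qquad 1/R\le\bar s_W(v)\le R\qquad\text{for all unit }v. \tag{S.3}
$$

### S.3.2 Proof of Theorem 3.1

Fix $\varepsilon>0$ and take $i_0,R,\Omega_n$ from Lemma S.4. Constants below may depend on $\varepsilon$, which is sent to zero at the end of each part.

**Part (i).** Say that a pure window $W\subset S_j$ *covers* if $u^\top\theta_j\in C_W(u;\nu_W)$ for all $u$. If all pure windows cover, the true segments are $m$-acceptable, and so $\widehat m\le m$.

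By (S.1), a window that fails to cover satisfies, with $\nu=\nu_W$,

$$
\max_{\|v\|=1}\big[\sqrt{q_i}\,|\bar\mu(v)|-\{a_i(\nu)+K\}\bar s(v)\big]\ge0 .
$$

This inequality defines a closed set of values of $(Z_1,\dots,Z_{q_i})$. Let $p_i(\nu,K)$ be its probability for independent copies of $\zeta$, and define

$$
\pi(K)=\frac6\gamma\sum_{i\ge0}\ \sup_{1\le\nu\le e^{\gamma i}}\nu\,p_i(\nu,K). \tag{S.4}
$$

On $\Omega_n$, all pure windows of level above $i_0$ cover, by (S.2). At each of the other levels, $\nu_W$ lies in a finite set that does not depend on $n$. Lemma S.3(a), Lemma S.4(a) and the portmanteau theorem therefore give $\limsup P(\widehat m>m)\le\varepsilon+\pi(K)$.

Next apply Lemma S.1 with $\eta=\gamma^2/2$ and $x=\sqrt{2(\log\nu)/q_i}+\gamma^2/2$. Under its hypotheses,

$$
P\big(D>\sqrt{2(\log\nu)/q_i}+\gamma^2\big)\le C\big(\nu^{-1}e^{-q_i\gamma^4/8}+\bar\alpha\big). \tag{S.5}
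$$

With $\bar\alpha=0$ and Lemma S.2, this bounds the $i$th term of (S.4) by the summable quantity $Ce^{-q_i\gamma^4/8}$, for every $K>0$. Each term tends to zero as $K\to\infty$, because $\min_v\bar s(v)>0$ almost surely. Dominated convergence gives $\pi(K)\to0$.

**A bound on the intervals.** From now on we work on $\Omega_n$, with $n$ large and $K_n\ge R^2$. By (S.2) and (S.3), all pure windows cover. Hence $\widehat m\le m$.

Let $J\subset S_j$ have length $\ell\ge2h$, let $W=W(J)$ have level $i$, and let $1\le\nu\le e^{\gamma i}$. By (S.1), every point of $C_W(u;\nu)$ is within

$$
\sigma_j(u)(q_ib_i)^{-1/2}\big[\sqrt{q_i}\,|\bar\mu_W(v)|+\bar s_W(v)\{a_i(\nu)+K_n\}\big]
$$

of $u^\top\theta_j$. For $i\le i_0$ the bracket is at most $CK_n$. For $i>i_0$ we use (S.2) and $\gamma\sqrt{q_i}\le\sqrt{2\log(n/\ell)}+C$, which follows from Lemma S.3(b). In both cases the distance is at most $\sigma_j(u)w$, where

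$$
w=\ell^{-1/2}\Big[e^{2\gamma}\frac{s_+}{s_-}\Big\{\sqrt{2\log\nu_W}+\sqrt{2\log\nu}+4\gamma\sqrt{2\log(n/\ell)}\Big\}+CK_n\Big]. \tag{S.6}
$$

**Part (ii).** Take any split into $m'+1$ intervals that are $m'$-acceptable, with $m'\le m$. The $m$ sets

$$
E_j=\{k:\ k_j-\lfloor n_j/2\rfloor<k<k_j+\lfloor n_{j+1}/2\rfloor\}
$$

are disjoint, so it suffices to show that each contains a cut.

Suppose $E_j$ contains none. Then one piece $\Pi$ contains $(k_j-\lfloor n_j/2\rfloor,\ k_j+\lfloor n_{j+1}/2\rfloor]$. Put $J=\Pi\cap S_j$, $W=W(J)$ and $\nu=\nu(W,\Pi,m')$. Since $|W|\ge|J|/2$ and $J$ ends at $k_j$, the window $W$ is an edge window of $S_j$. Hence $\log\nu_W\le H_j+C$. There are two cases.

*Case 1: $J=S_j$.* Here $\log\nu\le L_j+C$, and (S.6) gives

$$
w\le n_j^{-1/2}\{e^{2\gamma}(s_+/s_-)(1+4\gamma)\beta_j+CK_n\}\le\rho_j .
$$

*Case 2: $J\ne S_j$.* Now $J$ begins where $\Pi$ begins, so $W$ is also an edge window of $\Pi$. As $m'\le m$, we get $\log\nu\le H_j+C$. Moreover $|J|^{-1/2}\le\sqrt2e^\gamma n_j^{-1/2}$ for large $n$. Thus

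$$
w\le n_j^{-1/2}\big\{e^{3\gamma}(s_+/s_-)\big(4\sqrt{H_j}+6\gamma\sqrt{2L_j}\big)+CK_n\big\}\le\rho_j .
$$

By symmetry, $\Pi\cap S_{j+1}$ contains a window whose interval lies within $\sigma_{j+1}(u)\rho_{j+1}$ of $u^\top\theta_{j+1}$. For the direction $u$ in (2), the two intervals are disjoint. This contradicts the acceptability of $\Pi$.

**Part (iii): the quantities in Steps 2 and 3.** Put $\Delta_j=\min(n_j,n_{j+1})$, and choose $j'\in\{j,j+1\}$ with $n_{j'}=\Delta_j$. Suppose $J$ lies in $S_j$ or in $S_{j+1}$, and $|J|\ge\max(2h,\Delta_j/9)$. Then (S.6) gives, for every $1\le\nu\le e^{\gamma i}$,

$$
w\le3n_{j'}^{-1/2}\big\{2c_\gamma\sqrt{2L_{j'}}+CK_n\big\}\le6\rho_{j'}\le\kappa_j/2 . \tag{S.7}
$$

Let $u^*$ attain $\kappa_j$, and take one such $J$ on each side of $k_j$. In the direction $u^*$, the intervals of the two windows $W(J)$ are separated by a gap of at least $\kappa_j\{\sigma_j(u^*)+\sigma_{j+1}(u^*)\}/2$.

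Apply this to the two intervals of length $\lfloor\Delta_j/8\rfloor$ adjacent to $k_j$. No acceptable piece contains both, so $|\widehat k_j-k_j|<\Delta_j/8$ for all $j$. The $j$th piece therefore has length at least $3n_j/4$. It follows that $J_j\subset S_j$ and $|J_j|\ge n_j/4$. In particular, the bracket of Step 4 contains $k_j$ and lies in $S_j\cup S_{j+1}$, so all relevant intervals are pure.

By (S.1)–(S.3), $1/R\le\widehat\sigma_j(u)/\sigma_j(u)\le R$. Applying (S.7) to $J_j$ and $J_{j+1}$ gives the lower bound in

$$
\kappa_j/(2R)\le\widehat\kappa_j\le R\kappa_j . \tag{S.8}
$$

The upper bound holds because $u^\top\theta_j\in I_j(u)$ for all $u$ and $j$. For the same reason,

$$
\widehat t_j-\widehat u_j^\top\theta_j\ge\frac{\widehat\kappa_j\sigma_j(\widehat u_j)}{2R},\qquad
\widehat u_j^\top\theta_{j+1}-\widehat t_j\ge\frac{\widehat\kappa_j\sigma_{j+1}(\widehat u_j)}{2R}. \tag{S.9}
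$$

Although the bracket is random, the relevant intervals belong to a deterministic family of pure intervals, with at most 16 members of each length. The union bounds below run over this family.

**Part (iii)(a).** Let $M$ be relevant with $|M|\ge x_0\tau_j$, where $x_0\ge4R^2$ is a large constant. By (S.8), the block length $b$ is not truncated. Thus $b\ge\widehat\kappa_j^{-2}$ and $b\ge|M|^{1/2}\ge\sqrt{x_0}$. Also

$$
R^{-2}\le b/\max(\tau_j,|M|^{1/2})\le8R^2 .
$$

So $b$ is one of at most $C$ deterministic values. For each of them, the number of retained blocks is at least $c\min(|M|/\tau_j,|M|^{1/2})$.

Put $\eta_R=\Phi(1/(2R))-1/2$, and suppose the vectors $Z_B$ of the retained blocks have $D\le\eta_R$. Then, for every unit $v$, more than half of them satisfy $v^\top Z_B<1/(2R)$. By (S.9) and $b^{-1/2}\le\widehat\kappa_j$, more than half of the values $\widehat u_j^\top\widehat\theta_B$ lie strictly on the correct side of $\widehat t_j$. Hence $M$ is labelled correctly.

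If $x_0$ is large enough, Lemma S.1 applies to each deterministic pair $(M,b)$, with $x=\eta=\eta_R/2$ and $\bar\alpha=\alpha(|M|^{1/2})$. Sum over these pairs and use Lemma 2.1. For all $X\ge x_0\tau_j$,

$$
P\big(\Omega_n\cap\{|\widetilde k_j-k_j|\ge8X\}\big)\le C\Big\{e^{-cX/\tau_j}+e^{-c\sqrt X}+\sum_{i:\,2^i\ge X}\alpha(2^{i/2})\Big\}.
$$

Taking $X=x\tau_j$ proves the first assertion, since $\tau_j\ge1$ and $\sum_i\alpha(2^{i/2})<\infty$.

Under geometric mixing take $X=x\{\tau_j\log(m+1)+\log^2(m+1)\}$. For large $x$, the sum of the bounds over $j$ is at most $C(m+1)^{1-c\sqrt x}$. This tends to zero as $x\to\infty$, uniformly in $m\ge1$.

**Part (iii)(b).** By (S.8) and (S.9), the direct rule can mislabel a relevant $M$ only if

$$
|M|^{1/2}\|Z_M\|\ge|M|/(4R^2\sqrt{\tau_j}). \tag{S.10}
$$

Under (3), the probability that this happens for some relevant $M$ with $|M|\ge x\tau_j$ is at most $16\sum_{i\ge0}\psi(\sqrt{2^ix}/(4R^2))$. This tends to zero as $x\to\infty$, and Lemma 2.1 gives the rate $O_p(\tau_j)$.

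Without (3), put $w_n=(n/\tau_j)^{1/2}$, which diverges because $\kappa_j\ge K_n^*/\sqrt n$. Fix $\eta>0$ and consider two ranges.

- If $\eta\sqrt{n\tau_j}\le|M|\le n/\sqrt{w_n}$, the right side of (S.10) is at least $\eta\sqrt n/(4R^2)$. The left side is uniformly $o_p(\sqrt n)$, by Assumption 3.2 and the continuity of Brownian motion.
- If $|M|>n/\sqrt{w_n}$, the right side is at least $\sqrt{nw_n}/(4R^2)$. The left side is uniformly $O_p(\sqrt n)$.

Lemma 2.1 gives $P(\Omega_n\cap\{|\widetilde k_j-k_j|\ge8\eta\sqrt{n\tau_j}\})\to0$. ∎

### S.3.3 Lemmas

**Proof of Lemma S.1.** We may replace $x$ by the next larger multiple of $\eta/2$, and $\eta$ by $\eta/2$. It therefore suffices to treat one fixed $x>0$. Put $\varrho=x\eta/3$.

Index the functions in $\mathcal F$ and their negatives as $f_p$, with $p$ in a compact metric space. Define

$$
F_p(w)=\exp\big[x\{f_p(w)-Ef_p(\zeta)\}-x^2/2\big].
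$$

These functions are bounded by a constant $C_0$. Each $f_p$ either has a range of length at most 2 or is 1-Lipschitz. Hoeffding's lemma in the first case, and Gaussian concentration in the second, give $EF_p(\zeta)\le1$.

*Reduction to finitely many functions.* For $\iota>0$ let

$$
G_{p,\iota}(w)=\sup\big\{F_{p'}(w')-\|w-w'\|/\iota:\ \operatorname{dist}(p,p')<\iota,\ w'\in\mathbb R^d\big\}.
$$

This function is positive, Lipschitz and at most $C_0$. It dominates $F_{p'}$ whenever $\operatorname{dist}(p,p')<\iota$.

For $w$ outside a hyperplane, $(p',w')\mapsto F_{p'}(w')$ is continuous at $(p,w)$, so $G_{p,\iota}(w)\to F_p(w)$ as $\iota\to0$. By dominated convergence we can choose $\iota=\iota(p)$ with $EG_{p,\iota}(\zeta)\le1+\varrho$. Compactness yields a finite family $\mathcal G$ of such functions, with each $F_p$ dominated by a member. Choose $\varepsilon_0$ so small that $EG(Z_r)\le1+2\varrho$ for all $G\in\mathcal G$.

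*A bound for one function.* Fix $G\in\mathcal G$ and put $e_r=E\{G(Z_r)\mid Z_1,\dots,Z_{r-1}\}$. We use the covariance inequality $|\operatorname{Cov}(\xi,\xi')|\le4\bar\alpha\|\xi\|_\infty\|\xi'\|_\infty$ for variables with mixing coefficient at most $\bar\alpha$ (Ibragimov, 1962). Applied to $G(Z_r)$ and the sign of $e_r-Ee_r$, it gives $E|e_r-Ee_r|\le4C_0\bar\alpha$. Hence, outside an event of probability at most $4C_0\bar\alpha/\varrho$,

$$
\sum_r\log e_r\le\sum_r(e_r-1)\le3\varrho q=x\eta q .
$$

The product $\prod_rG(Z_r)/e_r$ has mean one, so it exceeds $e^{qx^2/2}$ with probability at most $e^{-qx^2/2}$. Therefore

$$
P\Big(\prod_rG(Z_r)>e^{q(x^2/2+x\eta)}\Big)\le e^{-qx^2/2}+4C_0\bar\alpha/\varrho .
$$

If $D>x+\eta$, then $\prod_rF_p(Z_r)>e^{q(x^2/2+x\eta)}$ for some $p$. A union bound over $\mathcal G$ completes the proof. ∎

**Proof of Lemma S.2.** Since $q_i\ge2i/\gamma$, we have $D\le\gamma+\gamma^2$. The empirical distribution function of the $v^\top Z_r$, and its left limits, are within $D/2$ of $\Phi$. Hence

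$$
|\Phi(Q^-)-1/4|\le D/2,\qquad|\Phi(Q^+)-3/4|\le D/2 .
$$

So $Q^+$ and $-Q^-$ lie in $[z_0s_-,z_0s_+]$, which gives the bounds on $\bar s(v)$.

Since $1/3<\bar s(v)<2$, the clipping points in (1) lie in $[-7/\gamma,-1/\gamma]$ and $[1/\gamma,7/\gamma]$. The clipping function therefore belongs to $\mathcal F$. Its Gaussian mean has absolute value at most $E(v^\top\zeta-1/\gamma)_+\le\phi(1/\gamma)\le\gamma^2$. Thus $|\bar\mu(v)|\le D+\gamma^2\le s_-a_i(\nu)/\sqrt q$. ∎

**Proof of Lemma S.3.** (a) Level $i$ has at most $n/(\gamma\ell_i)\le2e^{\gamma i}/\gamma$ windows. Each of the $m+1$ segments has at most $2(1/\gamma+1)\le3/\gamma$ edge windows of that level. The only possible values of $\nu_W$ are $e^{\gamma i}$ and, for edge windows, $m+1$.

(b) Let $i^*$ be the least integer with $ne^{-\gamma i^*}\le\ell/(1+\gamma)$. Then $ne^{-\gamma i^*}\ge e^{-2\gamma}\ell$. For large $n$,

$$
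\ell_{i^*}\ge e^{-2\gamma}\ell-1\ge\ell/2\ge h,
$$

so $i^*$ is a level. The first admissible starting point at or after the left end of $J$ is less than $\gamma\ell_{i^*}$ away from it. Hence $J$ contains a window of level $i^*$, and $i\le i^*$.

At every level $q_i\le C\log(en/h)$, so $\ell_i/q_i\ge cg_n\to\infty$ under either assumption. Therefore $q_ib_i\ge\{1-\gamma-o(1)\}e^{-2\gamma}\ell\ge e^{-4\gamma}\ell$. ∎

**Proof of Lemma S.4.** (a) Under Assumption 3.1 each $Z_{B_r}$ converges to $\zeta$. Consecutive blocks are at lag greater than $\gamma\ell_i/q_i$. By the covariance inequality, the joint characteristic function differs from the product of the marginal ones by at most $16q_i\alpha(\gamma\ell_i/q_i)\to0$.

Under Assumption 3.2, pass to a subsequence along which the segment index is constant and the window's starting point divided by $n$ converges. The limits are then normalized Brownian increments over disjoint intervals.

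If $\bar s(v)=0$, at least $q_i+2-2\lceil q_i/4\rceil>d$ of the vectors lie on one hyperplane. For independent copies of $\zeta$, almost surely no hyperplane contains that many. Continuity in $v$ gives $\min_v\bar s(v)>0$.

(b) Under Assumption 3.2 the number of levels is bounded, and we take $i_0$ above that bound.

Under Assumption 3.1 we have $\min_ib_i\to\infty$. So, for large $n$, (S.5) applies to every pure window, with $\nu=\nu_W$ and $\bar\alpha=\alpha(cg_n)$. There are at most $Cn/h$ windows in total. By Lemmas S.2 and S.3(a), the probability that (S.2) fails for some pure window of level above $i_0$ is at most

$$
C\sum_{i>i_0}e^{-q_i\gamma^4/8}+C(n/h)\alpha(cg_n).
$$

This is below $\varepsilon/2$ for a large fixed $i_0$ and all large $n$.

In both cases the number of windows of level at most $i_0$ is bounded. The quantities $\max_v|\bar\mu(v)|$, $\max_v\bar s(v)$ and $\min_v\bar s(v)$ are continuous functions of $(Z_1,\dots,Z_{q_i})$. By (a), for large $R$ and $n$, (S.3) holds for all pure windows of these levels with probability at least $1-\varepsilon/2$. ∎

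## S.4 Sharpness of the signal condition

We prove Theorem 3.2. Write $L=\log(n/\Delta)$, which diverges.

**Part (i).** Take $p$ consecutive strata of length $\lfloor n/p\rfloor$. In each, place $N=\lfloor n/(4p\Delta)\rfloor$ adjacent slots of length $\Delta$, starting after the first $\lceil n/(4p)\rceil$ points. Independently in each stratum, do nothing with probability $1/2$. Otherwise raise one uniformly chosen slot to height $\mu/\sqrt\Delta$, where $\mu=\omega\mu_0$. For large $n$ this prior is supported on $\mathcal P(\omega)$, and $m$ is twice the number of raised slots.

Let $\mathfrak e$ be the Bayes error for deciding whether a given stratum has a raised slot. If $\Lambda$ is the likelihood ratio, then $\mathfrak e=\frac12E_1\min(1,\Lambda^{-1})$, where $E_1$ is expectation given a raised slot. Conditionally on its position,

$$
\Lambda=N^{-1}e^{\mu Z+\mu^2/2}+\Lambda',
$$

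where $Z\sim N(0,1)$ is independent of $\Lambda'\ge0$ and $E\Lambda'\le1$. The first term is at most one when $Z\le-y$, where $y=\mu/2-(\log N)/\mu$. Jensen's inequality gives

$$
\mathfrak e\ge\tfrac12\Phi(-y)\,E(1+\Lambda')^{-1}\ge\Phi(-y)/4 .
$$

Since $\log N=L-\log p+O(1)$ and $\mu_0/2-(L-\log p)/\mu_0=\sqrt{2\log p}$, we have

$$
y\le\sqrt{2\log p}-(1-\omega)\mu_0/2+o(1).
$$

Along a subsequence with $p$ bounded, $y\to-\infty$. Along one with $p\to\infty$, the bound $\mu_0\ge2\sqrt{2\log p}$ gives $y\le\omega\sqrt{2\log p}+o(1)$, so $p\Phi(-y)\to\infty$. Hence $\liminf p\mathfrak e\ge1/4$.

A correct value of $m$ determines the parity of the number of raised slots. Given the data, the strata are independent, with posterior probabilities $\varpi_1,\dots,\varpi_p$ of containing a raised slot. The best guess of the parity is correct with conditional probability $\frac12+\frac12\prod_r|1-2\varpi_r|$. The $\varpi_r$ are independent and $E|1-2\varpi_r|=1-2\mathfrak e$. The Bayes error for $m$ is therefore at least

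$$
\tfrac12\{1-(1-2\mathfrak e)^p\}\ge\tfrac12(1-e^{-2p\mathfrak e}),
$$

which proves the claim.

**Part (ii).** Take any sequence of signals in $\mathcal P(\omega)$, and let $K_n^*=L^{1/3}$. Assumption 3.1 holds, and $\min_jn_j\ge16h$ for large $n$.

For a raised segment, $L_j=L$ and $H_j\le\log p+\log3$. Since $\log p\le L/4$, we have $4\sqrt{\log p}\le\mu_0$. Hence $\beta_j\le\mu_0+C$ and $\rho_j\le\{c_\gamma+o(1)\}\mu_0/\sqrt\Delta$.

For a zero stretch, $n_j\ge n/(4p)$ and $\beta_j\le4\sqrt L$. Since $p\Delta/n\to0$, we get $\rho_j=o(\mu_0/\sqrt\Delta)$.

As $c_\gamma<\omega$, condition (2) holds for large $n$, and Theorem 3.1(ii) gives $P_f(\widehat m\ne m)\to0$. The sequence of signals was arbitrary, so the convergence is uniform. ∎
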